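# Minimax Rates for Sparse-Input Neural Networks of Any Width using Group Concave Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A concave group penalty on the input layer allows a neural network to select variables while fitting a non-linear function. The existing theory for this estimator assumes local strong convexity, a compatibility condition and a three times differentiable risk, and its bounds grow polynomially with the width. In this article, we remove all three assumptions and obtain the optimal rate. Consider a norm-bounded network of fixed depth that uses $s$ of $d$ inputs and has $d^*$ parameters once the other inputs are deleted. For regression and classification with arbitrary bounded covariates, group SCAD and group MCP predict as well as this network, up to a constant factor and an error of order
$$
\min\Big\{\frac{d^*\log n}{n},\ \sqrt{\frac sn}\Big\}+\frac{s\log d}{n}.
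$$
The result covers ReLU networks of any width. We prove a lower bound that matches it up to a constant for wide ReLU networks with polynomially growing $s$, and up to powers of $\log n$ in a broader range. Under a signal condition, we also show that the global minimizers of the penalized objective are exactly the oracle estimators.

## 1 Introduction

In genomic and imaging studies, the covariates often outnumber the subjects, and only a few of them affect the outcome. Penalized regression is the standard response to this situation. The LASSO (Tibshirani, 1996) shrinks all coefficients, whereas SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) stop shrinking a coefficient once it is large. In linear models, global minimizers of these concave criteria share many properties of best subset selection (Zhang and Zhang, 2012).

For non-linear effects, Feng and Simon (2017) penalized the input weights of a neural network by the sparse group LASSO, and Luo and Halabi (2025) proposed group SCAD and group MCP instead. Let $d_1$ be the width of the first hidden layer and $d_{\rm upper}$ the number of unpenalized parameters. With curvature constants held fixed, Theorems 4.1 and 4.2 of Luo and Halabi give an excess risk bound of order at least
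$$
s^{5/2}d_1^{5/2}\,(d_1^2+d_{\rm upper})\,\frac{\log^3 n\,\log d}{n}. \tag{1}
$$
Their Theorem 4.3 states that the oracle estimator is one of the stationary points. These results require a non-singular Hessian in the relevant parameters, a compatibility condition and bounded third derivatives. The first requirement fails when the network is larger than necessary (Dinh and Ho, 2020), and the last leaves out ReLU.

Two lines of work avoid curvature assumptions. The first counts parameters. Ohn and Kim (2022) and Fan and Gu (2022) obtain fast rates with a clipped $l_1$ penalty whose threshold is so small that it acts as an $l_0$ penalty, and Steffen and Trabs (2022) obtain them with a sparsity prior. See also Liu, Ye and Lee (2022) for folded concave penalties without restricted strong convexity. Such bounds grow with the number of active weights. The second line controls an $l_1$-type norm (Bach, 2017; Golowich et al., 2018; Lederer, 2024; see also Li, Gu and Ding, 2020). It tolerates wide networks, but the norm multiplies $\sqrt{\log d/n}$. For a network with $s$ inputs and bounded Euclidean norm, this approach gives $\sqrt{s\log d/n}$.

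Selection consistency has been proved for the adaptive group LASSO in a fixed analytic network (Dinh and Ho, 2020). More recent results use a polynomial growth condition on the risk (Li et al., 2026), or conditions involving the size and smallest weight of a minimal network (Tan et al., 2026).

In this paper, we analyze the estimator of Luo and Halabi with its objective unchanged. Our contributions are the following.

- **A risk bound without curvature or design conditions.** We replace (1) by $\min\{d^*\log n/n,\sqrt{s/n}\}+s\log d/n$. The bound has smaller order than $\sqrt{s\log d/n}$ at every width, whenever $d\to\infty$ and $s\log d/n\to0$.
- **A matching lower bound.** For wide ReLU networks and $n^{\beta}\le s\le d^{1-\beta}$, the minimax rate is $\min\{1,\sqrt{s/n}+s\log d/n\}$, and group SCAD and MCP attain it.
- **An oracle property for all global minimizers.** Under a signal condition, the penalized and oracle programs have the same solutions. For smooth activations and for shallow ReLU networks, the required signal does not grow without bound with the width.

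Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

We observe i.i.d. copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, where $X\in[-1,1]^d$ and $n,d\ge3$. The distribution of $X$ is otherwise arbitrary. A network with $D\ge1$ hidden layers of widths $d_1,\dots,d_D$ is defined by
$$
h_0(x)=x,\qquad z_{l+1}(x)=W_lh_l(x)+b_l,\qquad h_l(x)=\sigma(z_l(x))\ \ (1\le l\le D),\qquad f_w(x)=z_{D+1}(x)\in\mathbb R .
$$
The vector $w$ collects all weights and biases, and $W_{0,j}$ is the $j$th column of $W_0$.

### 2.2 Concave regularization

Let $\Theta=\{w:\|w\|_2\le K\}$. Following Section 4 of Luo and Halabi (2025), we minimize over $\Theta$ the objective
$$
\mathcal Q_\lambda(w)=\mathcal L_n(w)+\sum_{j=1}^d\rho_\lambda(\|W_{0,j}\|_2),\qquad \mathcal L_n(w)=\frac1n\sum_{i=1}^n\ell(f_w(X_i),Y_i).
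$$
The main examples are MCP, with $\rho_\lambda'(u)=(\lambda-u/a)_+$, and SCAD, with $\rho_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$. The shape parameter $a$ is any fixed admissible value, such as $3.7$.

## 3 Theoretical Properties

### 3.1 Preliminaries and Notation

We write $\mathbb E_n$ for the empirical mean, and $\|\cdot\|$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. Fix a non-empty set $S\subseteq\{1,\dots,d\}$ of size $s$. Let $\Theta_S$ consist of the $w\in\Theta$ with $W_{0,j}=0$ for all $j\notin S$. Such networks have $d^*=sd_1+d_{\rm upper}$ free parameters, denoted by $w_S$. Put
$$
r_n=\min\Big\{\frac{d^*\log n}{n},\sqrt{\frac sn}\Big\},\qquad \lambda_0^2=\frac{r_n}{s}+\frac{\log d}{n}. \tag{2}
$$
The target $f^*$ will be bounded by $B$, and $\bar f$ denotes $f$ truncated to $[-B,B]$. Truncation is applied only after training. The excess risk is $\mathcal E(f)=\mathbb E\ell(f(X),Y)-\mathbb E\ell(f^*(X),Y)$.

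Unless stated otherwise, constants $c,C,C_1,\dots$ depend only on $K,D,\sigma$ and the numbers $B,\nu,\delta$ below. They never depend on $n,d,s$, the widths or the distribution of $X$.

### 3.2 Statistical Guarantees for Estimation and Prediction

**Condition 3.1 (Response).** We have $|f^*(X)|\le B$, and one of the following holds.

1. *Regression:* $\ell(y,Y)=(Y-y)^2$ and $Y=f^*(X)+\epsilon$, where $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[e^{\epsilon^2/\nu^2}\mid X]\le2$.
2. *Classification:* $\ell(y,Y)=\log(1+e^y)-Yy$ and $Y\in\{0,1\}$, where $\mathbb P(Y=1\mid X)=1/(1+e^{-f^*(X)})$.

The function $f^*$ need not be sparse or be a network.

Call a function $\varphi:\mathbb R\to\mathbb R$ *regular* if it is Lipschitz and a version of $\varphi'$ has finite total variation on $\mathbb R$.

**Condition 3.2 (Activation).** The activation $\sigma$ is regular. If $\sigma(0)\ne0$, then $\log d_{\rm upper}\le\sqrt n$.

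ReLU, leaky ReLU, tanh and GeLU qualify at every width. Sigmoid and softplus qualify up to exponentially large widths.

**Condition 3.3 (Penalty).** We have $\rho_\lambda(u)=\int_0^u\rho_\lambda'$, where for a fixed $\delta>0$,
$$
(\lambda-u/\delta)_+\le\rho_\lambda'(u)\le\lambda\,\mathbf 1\{u<\delta\lambda\}.
$$

MCP and SCAD satisfy this with $\delta=a$, and the capped $l_1$ penalty also qualifies.

Our main theorem applies to any parameter vector whose objective value is nearly as small as that of a sparse reference network.

**Theorem 3.1.** *Suppose Conditions 3.1–3.3 hold. Fix $w^\circ\in\Theta_S$ and $t>0$. With probability at least $1-3e^{-t}$, the following holds simultaneously for all $\lambda\ge C_1\lambda_0$, $\zeta\ge0$ and $\hat w\in\Theta$ such that*
$$
\mathcal Q_\lambda(\hat w)\le\mathcal Q_\lambda(w^\circ)+\zeta. \tag{3}
$$
*With $\tau_n=\|f_{w^\circ}-f^*\|_n^2+\zeta+t/n$:*

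(i) **Estimation error:** $\|\bar f_{\hat w}-f^*\|^2\le C(s\lambda^2+\tau_n)$.

(ii) **Excess risk:** $\mathcal E(\bar f_{\hat w})\le C(s\lambda^2+\tau_n)$.

(iii) **Sparsity:** $\sum_{j\notin S}\min\{\|\hat W_{0,j}\|_2,\delta\lambda\}\le C(s\lambda+\tau_n/\lambda)$.

The proof is in Appendix B.2. A global minimizer satisfies (3) with $\zeta=0$ for every $w^\circ$. Taking $\lambda=C_1\lambda_0$ and integrating over $t$, we obtain for any global minimizer
$$
\mathbb E\|\bar f_{\hat w}-f^*\|^2\le C\Big\{\min_{|S|=s}\ \min_{w\in\Theta_S}\|f_w-f^*\|^2+r_n+\frac{s\log d}{n}\Big\}. \tag{4}
$$
In contrast to Luo and Halabi, we do not assume that the irrelevant columns of $\hat W_0$ have norm at most $\delta\lambda$. When $\tau_n\le s\lambda^2$, part (iii) shows that at most $Cs$ of them exceed this value.

**Remark 3.1.** A requirement such as (3) cannot be replaced by local minimality. In regression with $|\mathbb E_nY|\le K$, set $b_D=\mathbb E_nY$ and all other parameters to zero. Near this point the loss falls by at most $O(\|W_D\|_2\sum_j\|W_{0,j}\|_2)$, while the penalty rises by at least $\frac\lambda2\sum_j\|W_{0,j}\|_2$. This constant predictor is therefore a local minimizer. The proof of Luo and Halabi's Theorem 4.1 also starts from a comparison of the form (3).

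**Remark 3.2.** Without identifiability, only the function can be estimated. With it, Theorem 3.1 also bounds the parameter error. Let $w^*$ be the population minimizer nearest to $\hat w$, and suppose $f^*=f_{w^\circ}$, $|f_{\hat w}|\le B$ and $\tau_n\le s\lambda^2$. Under the hypotheses of Luo and Halabi's Theorem 4.1, their Lemma B.1 implies
$$
\|\hat w_S-w_S^*\|_2\le\max\Big\{C_0\,\mathcal E(f_{\hat w})^{1/2},\ \sum_{j\notin S}\|\hat W_{0,j}\|_2\Big\}\le C(C_0\sqrt s+s)\lambda .
$$
The first term applies inside their cone and the second outside it. Here $C_0$ is their curvature constant, and $C_0^2$ has order at least $(sd_1)^{3/2}$. Their bound has order $C_0^2\sqrt s\,\lambda$.

If $f^*$ is far from every network, one may prefer to measure risk relative to the best network, without an approximation term. The same rate holds at any solution where the risk grows quadratically.

**Theorem 3.2 (Risk Relative to the Best Network).** *Suppose Conditions 3.2 and 3.3 hold. Let $w^\circ\in\Theta_S$ minimize the population risk over $\Theta$, and put $\mathcal E_\Theta(w)=\mathbb E\ell(f_w(X),Y)-\mathbb E\ell(f_{w^\circ}(X),Y)$. Assume that $|f_{w^\circ}|\le M$ and that $\ell(\cdot,Y)$ is $M$-Lipschitz on $[-M,M]$. With probability at least $1-2e^{-t}$, for all $\lambda\ge C_1\lambda_0$, every $\hat w\in\Theta$ satisfying (3), $|f_{\hat w}|\le M$ and $\|f_{\hat w}-f_{w^\circ}\|^2\le M\mathcal E_\Theta(\hat w)$ obeys*
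$$
\mathcal E_\Theta(\hat w)+\lambda\sum_{j\notin S}\min\{\|\hat W_{0,j}\|_2,\delta\lambda\}\le C(s\lambda^2+\zeta+t/n).
$$
*Here $C_1$ and $C$ also depend on $M$.*

The proof is in Appendix B.3.

### 3.3 Minimax Optimality

Let $\mathcal P_s$ be the set of regression models with standard normal noise, any distribution of $X$ on $[-1,1]^d$, and $f^*=f_w$ for some $w\in\Theta$ that uses at most $s$ inputs and satisfies $|f_w(X)|\le B$.

**Theorem 3.3 (Minimax Lower Bound).** *Let $\sigma$ be ReLU, $d_1\ge2$ and $d\ge4s$. Let $q\ge1$ be an integer with $\binom{\lfloor s/2\rfloor}{q}\ge\min\{d_1,\sqrt n\}$. Then every estimator $\tilde f$ satisfies*
$$
\sup_{\mathcal P_s}\mathbb E\|\tilde f-f^*\|^2\ge c\,\min\Big\{1,\ \frac1{q^2}\min\Big\{\frac{sd_1}{n},\sqrt{\frac sn}\Big\}+\frac{s\log(d/s)}{n}\Big\}.
$$

The proof is in Appendix B.4. To compare with (4), fix $\beta\in(0,1)$, let $s\le d^{1-\beta}$, and note that the left side of (4) never exceeds $4B^2$.

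- If $d_1\ge\sqrt{n/s}$ and $s\ge n^\beta$, then $q=\lceil1/\beta\rceil$ is admissible for large $n$. The bounds agree up to a constant at every fixed depth.
- If $s\ge4q$ with $q=\lceil\log_2\min\{d_1,\sqrt n\}\rceil$, this $q$ is admissible because $\binom{2q}{q}\ge2^q$. The bounds then agree up to a factor $C\log^3n$ in the first term, provided $d_1\ge\sqrt{n/s}$ or $d_{\rm upper}\le Csd_1$. The last inequality always holds for one hidden layer.

The split into an estimation cost and a selection cost parallels the one found by Yang and Tokdar (2015) for sparse Hölder classes.

### 3.4 Oracle Properties

An *oracle estimator* is a minimizer of $\mathcal L_n$ over $\Theta_S$. Since the weights are not identifiable, we measure signal strength in function space:
$$
\Delta=\min_{\emptyset\ne A\subseteq S}\frac1{|A|}\,\mathbb E\operatorname{Var}\big(f^*(X)\mid X_j,\ j\notin A\big).
$$
This is a nonparametric version of the separation measure of Shen, Pan and Zhu (2012). For an additive function of independent covariates, it is the smallest component variance. If $\Delta=0$, some variables of $S$ are redundant.

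Call $\sigma$ *smooth* if both $\sigma$ and $\sigma'$ are regular, as for tanh, sigmoid, softplus and GeLU. Set $\kappa=s$ for smooth $\sigma$, $\kappa=s\log n$ for ReLU with $D=1$, and $\kappa=d^*\log n$ for ReLU with $D\ge2$.

**Theorem 3.4 (Oracle Property of All Global Minimizers).** *In the setting of Theorem 3.1, with probability at least $1-4e^{-t}$, the following holds for all $\lambda\ge C_1\lambda_0$ with $\Delta\ge C_2\lambda^2$ and all $\hat w$ satisfying (3).*

(i) *We have $\|\bar f_{\hat w}-f^*\|^2\le C(r_n+\tau_n)$. The set $\{j:\|\hat W_{0,j}\|_2>\delta\lambda\}$ differs from $S$ in at most $C(r_n+\tau_n)/\lambda^2$ elements.*

(ii) *Suppose also that $\sigma$ is smooth or ReLU, and that*
$$
\lambda^2\ge C_3\Big(r_n+\tau_n+\frac{\kappa+\log d}{n}\Big). \tag{5}
$$
*If $\hat w$ is a global minimizer, or if $\sigma$ is smooth and $\hat w$ is a local minimizer, then $\{j:\hat W_{0,j}\ne0\}=S$.*

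(iii) *If $\sigma$ is smooth or ReLU and (5) holds with $\zeta=0$, then*
$$
\operatorname*{argmin}_{\Theta}\mathcal Q_\lambda=\operatorname*{argmin}_{\Theta_S}\mathcal L_n .
$$

The proof is in Appendix B.5. Part (i) removes $d$ from the risk. For part (iii), take $f^*=f_{w^\circ}$ and $t=\log d$. With fixed $s$ and fixed widths, it suffices that $\Delta\gtrsim\log(nd)/n$. With a smooth activation and any width allowed by Condition 3.2, it suffices that $\Delta\gtrsim\sqrt{s/n}+\log d/n$.

## 4 Discussion

The two parts of a folded concave penalty play separate roles in these results. The flat part pays for the choice of the large input columns, at a cost of $\log d/n$ each. The linear part pays for the small columns, however many there are. Both costs can be controlled in function space, so no curvature in the parameters is needed.

Several limitations remain. We do not show that an efficient algorithm reaches (3). The best value of $\lambda$ depends on $s$, and our constants may grow exponentially with the depth. The lower bound need not be sharp when $s$ is smaller than the logarithm of the width, or for deep networks of intermediate width.

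Under misspecification, Theorem 3.1 carries a constant multiple of the approximation error. Theorem 3.2 removes it under a growth assumption that differs from the conditions of Luo and Halabi. Finally, the partial likelihood for survival outcomes is covered neither by their theory nor by ours.

## Appendix A: Properties of the Loss Functions

In classification, put $\epsilon=Y-\mathbb P(Y=1\mid X)$. It satisfies the moment bounds of the regression case with $\nu=2$.

**Lemma A.1.** *Under Condition 3.1, there are constants $\mu>0$ and $k\in\{1,2\}$, and a function $a=a(y,X)$ that is $C$-Lipschitz in $y$, such that, with $f^*=f^*(X)$:*

(a) $\mu a^2-\epsilon a\le\ell(y,Y)-\ell(f^*,Y)\le(y-f^*)^2-k\epsilon(y-f^*)$;

(b) $|\bar y-f^*|\le C|a|$;

(c) $|\partial_y\ell(y,Y)+k\epsilon|\le|a|$.

*Proof.* In regression, take $a=2(y-f^*)$, $\mu=1/4$ and $k=2$.

In classification, let $p$ and $p^*$ be the probabilities with logits $y$ and $f^*$. Put $\alpha=\sqrt{p/p^*}$, $\beta=\sqrt{(1-p)/(1-p^*)}$, $a=2(\alpha-\beta)$ and $k=1$. The loss difference equals $-2\log\{Y\alpha+(1-Y)\beta\}$. Since $-\log u\ge1-u$, it is at least
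$$
2-2\{p^*\alpha+(1-p^*)\beta\}-\epsilon a=p^*(\alpha-1)^2+(1-p^*)(\beta-1)^2-\epsilon a\ge\tfrac14p^*(1-p^*)a^2-\epsilon a .
$$
The last step bounds a second moment below by a variance. Thus $\mu=e^{-B}/16$ works. The upper bound in (a) follows from $\partial_y^2\ell\le1/4$.

Next, $\partial_ya=\alpha(1-p)+\beta p$ is positive and at most $(1+e^B)^{1/2}$. It is at least $(1+e^B)^{-1/2}$ on $[-B,B]$. As $a$ vanishes at $f^*$, this gives the Lipschitz property and (b). Finally, $\partial_y\ell+\epsilon=p-p^*=p^*(1-p^*)(\alpha+\beta)(\alpha-\beta)$, and $p^*(1-p^*)(\alpha+\beta)\le2$ gives (c). ∎

We write $a_w=a(f_w(X),X)$.

## Appendix B: Proofs

### B.1 Foundational Lemmas

Fix points $x_1,\dots,x_n\in[-1,1]^d$ and let $g\sim N(0,I_n)$. For a class $\mathcal A$ of functions, put
$$
G(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}\frac1n\sum_ig_if(x_i).
$$
We use four known facts. For the first three, see Ledoux and Talagrand (1991).

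**(G1)** $G$ is subadditive under sums of classes, and is unchanged by negation and by taking closed convex hulls. If two classes contain zero, then $G(\mathcal A\cup\mathcal B)\le G(\mathcal A)+G(\mathcal B)$. Perturbing every function by at most $\eta$ at each $x_i$ changes $G$ by at most $\eta$.

**(G2)** By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum. In particular, applying an $A$-Lipschitz map at each $x_i$ multiplies $G$ by at most $A$. For classes bounded by $M$, pointwise products satisfy $G(\mathcal A\mathcal B)\le\sqrt2M\{G(\mathcal A)+G(\mathcal B)\}$.

**(G3)** For a class bounded by $M$, the supremum defining $G$ is sub-Gaussian about its mean with variance proxy $M^2/n$. A union of $N$ such classes therefore has $G\le\max_kG(\mathcal A_k)+M\sqrt{2\log N/n}$.

**(G4)** (McMullen, 1991; Vitale, 1996.) For every bounded non-empty $T\subset\mathbb R^n$,
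$$
\mathbb E\exp\sup_{u\in T}\big\{\langle g,u\rangle-\tfrac12\|u\|_2^2\big\}\le\exp\mathbb E\sup_{u\in T}\langle g,u\rangle .
$$

The left side of (G4) is the Wills functional, used in learning theory by Mourtada (2023) and Block et al. (2024). We combine it with offset symmetrization (Liang et al., 2015) and a partition into cells, in the spirit of Rakhlin et al. (2017).

For $J\supseteq S$, put
$$
R_J(w)=\sum_{j\notin J}\|W_{0,j}\|_2,\qquad\Theta(J,R)=\{w\in\Theta:R_J(w)\le R\}.
$$
For $w\in\Theta$, the output $f_w(x)$ is an $L$-Lipschitz function of $W_0x$, where $L=\max\{1,K\|\sigma'\|_\infty\}^D$.

**Lemma B.1 (One neuron).** *Let $\Phi$ be the set of regular $\varphi$ with $\varphi(0)=0$ and $\|\varphi'\|_\infty+\mathrm{TV}(\varphi')\le1$. If $\mathcal A$ is symmetric, contains zero and is bounded by $M$, then $G(\Phi\circ\mathcal A)\le4\{G(\mathcal A)+M/\sqrt n\}$.*

*Proof.* Integrating $\varphi'$ on each half-line gives
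$$
\varphi(y)=\int(y-b)_+\,\mu_+(db)+\int(-y-b)_+\,\mu_-(db)
$$
for signed measures $\mu_\pm$ on $[0,\infty)$ of total variation at most one. Here $\mu_+$ has an atom $\varphi'(0+)$ at zero and equals $d\varphi'$ on $(0,\infty)$, and $\mu_-$ is the same measure for $\varphi(-\cdot)$. Let $\mathcal B=\{(f-b)_+:f\in\mathcal A,\ 0\le b\le M\}$. Then $\Phi\circ\mathcal A\subseteq2\,\overline{\rm conv}(\mathcal B\cup-\mathcal B)$. By (G1) and (G2), $G(\mathcal B)\le G(\mathcal A)+M/\sqrt n$, and (G1) completes the proof. ∎

The next lemma adapts the layer-peeling argument of Neyshabur et al. (2015) to a mixed norm and to non-homogeneous activations.

**Lemma B.2 (Width-free bound).** *With $M=K\sqrt{|J|}+R\sqrt{\log d}$,*
$$
G\big(\{f_w-f_w(0):w\in\Theta(J,R)\}\big)\le CM/\sqrt n .
$$

*Proof.* For $u\in\mathbb R^d$, let $N(u)=\sqrt{|J|}\,\|u_J\|_2+\sqrt{\log d}\,\|u_{J^c}\|_1$. The class $\mathcal A_0=\{u^\top x:N(u)\le1\}$ is bounded by one. With $\bar g=n^{-1}\sum_ig_ix_i$,
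$$
G(\mathcal A_0)\le\frac{\mathbb E\|\bar g_J\|_2}{\sqrt{|J|}}+\frac{\mathbb E\|\bar g\|_\infty}{\sqrt{\log d}}\le\frac3{\sqrt n}.
$$
For $l\ge1$, let $\mathcal A_l=\{\mathbf e^\top(h_l-h_l(0)):\|\mathbf e\|_2\le1,\ w\in\Theta(J,R)\}$.

Let $u_r$ be the $r$th row of $W_l$. Put $N_r=N(u_r)$ if $l=0$, and $N_r=\|u_r\|_2$ otherwise. Then $(\sum_rN_r^2)^{1/2}$ is at most $M$ for $l=0$, by Minkowski's inequality, and at most $K$ otherwise. We can write $z_{l+1,r}=c_r+N_rf_r$ with a constant $c_r$ and some $f_r\in\mathcal A_l$. Hence, ignoring zero rows,
$$
h_{l+1,r}-h_{l+1,r}(0)=N_r\,\varphi_r\circ f_r,\qquad\varphi_r(y)=\frac{\sigma(c_r+N_ry)-\sigma(c_r)}{N_r}. \tag{6}
$$
The derivative of $\varphi_r$ has the same supremum and total variation as $\sigma'$, so $\varphi_r\in C\Phi$. The Cauchy–Schwarz inequality now gives
$$
\mathcal A_1\subseteq CM\operatorname{conv}(\Phi\circ\mathcal A_0),\qquad\mathcal A_{l+1}\subseteq CK\operatorname{conv}(\Phi\circ\mathcal A_l)\quad(l\ge1).
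$$
By Lemma B.1 and induction, $\mathcal A_l$ is bounded by $CM$ and $G(\mathcal A_l)\le CM/\sqrt n$ for $1\le l\le D$. Finally, $f_w-f_w(0)\in K\mathcal A_D$. ∎

The following is a standard vector comparison argument (Bartlett and Mendelson, 2002).

**Lemma B.3 (Fixed upper layers).** *Let $F_1,\dots,F_n:\mathbb R^{d_1}\to\mathbb R$ be $L$-Lipschitz. Let $V$ range over the $d_1\times d$ matrices whose column norms sum to at most $R$. Then*
$$
\mathbb E\sup_V\frac1n\sum_ig_iF_i(Vx_i)\le LR\,\frac{\sqrt{d_1}+\sqrt{2\log d}}{\sqrt n}.
$$

*Proof.* Let $\mathbf g_i\sim N(0,I_{d_1})$ be independent. By (G2), the left side is at most
$$
\frac Ln\,\mathbb E\sup_V\sum_i\langle\mathbf g_i,Vx_i\rangle=\frac{LR}n\,\mathbb E\max_j\Big\|\sum_ix_{ij}\mathbf g_i\Big\|_2 .
$$
Each norm has mean at most $\sqrt{nd_1}$ and is sub-Gaussian about its mean with variance proxy $n$. ∎

For $J\supseteq S$, let $p_J=|J|d_1+d_{\rm upper}$ and $\gamma(J,R)=\min\{\gamma_1,\gamma_2\}$, where
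$$
\gamma_1=\frac{p_J\log n}{n}+R\sqrt{\frac{d_1+\log d}{n}},\qquad\gamma_2=\sqrt{\frac{|J|}{n}}+R\sqrt{\frac{\log d}{n}} .
$$
Note that $n\gamma(J,R)\ge1$.

**Lemma B.4 (Partition into cells).** *The set $\Theta(J,R)$ is a union of at most $\exp\{Cn\gamma(J,R)\}$ cells, and the functions $f_w$ in each cell form a class with $G\le C\gamma(J,R)$.*

*Proof.* We first prove the claim with $\gamma_2$ in place of $\gamma$. Induction over the layers gives $|f_w(0)|\le C(1+|\sigma(0)|\sqrt{d_{\rm upper}})$. Divide $\Theta(J,R)$ according to the integer part of $f_w(0)$. By Condition 3.2 there are at most $e^{C\sqrt n}\le e^{Cn\gamma_2}$ cells. By Lemma B.2 and (G1), each has $G\le C\gamma_2$.

If $\gamma_1\ge1$, then $\gamma_2\le3\gamma_1$ and we are done. Otherwise $p_J\le n$ and $R\le\sqrt n$, and we prove the claim with $\gamma_1$ as well. In this case $\|W_0x\|_2\le K\sqrt{|J|}+R$, so $\|h_l(x)\|_2\le C\sqrt n$ for $l\ge1$.

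Consider the $p_J$ parameters other than the columns $W_{0,j}$, $j\notin J$. Changing them by a vector of norm $\eta$ within the ball of radius $K$, one layer at a time, changes the output by at most $C\sqrt n\,\eta$. Take an $n^{-2}$-net of this ball with at most $(1+2Kn^2)^{p_J}\le e^{Cn\gamma_1}$ points, and form one cell for each point.

On a cell, $f_w(x_i)$ is within $C/n$ of $F_i(Vx_i)$. Here $V$ is $W_0$ with the columns in $J$ set to zero, and $F_i$ is an $L$-Lipschitz function determined by the net point. Lemma B.3 and (G1) give $G\le C\gamma_1$. ∎

Define the complexity of a single network by
$$
\Gamma(w)=\min_{J\supseteq S}\Big\{\gamma(J,R_J(w))+\frac{|J\setminus S|\log d}{n}\Big\},\qquad\Gamma_t(w)=\Gamma(w)+\frac tn .
$$
It depends neither on the data nor on $\lambda$.

**Lemma B.5 (Uniform offset bound).** *Fix $A,\eta,\nu>0$. There are $\theta,C>0$, also depending on these numbers, with the following property. Let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be $A$-Lipschitz, and put $\psi_{i,w}=\psi_i(f_w(x_i))$. Let $\xi_i$ be independent and centered with $\mathbb Ee^{\xi_i^2/\nu^2}\le2$. Then*
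$$
\mathbb E\exp\Big[\theta\sup_{w\in\Theta}\Big\{\sum_i\xi_i\psi_{i,w}-\eta\sum_i\psi_{i,w}^2-Cn\Gamma(w)\Big\}\Big]\le1 .
$$

*Proof.* **Step 1: Reduction to Gaussian multipliers.** With $\nu'=250\nu$, every convex $F:\mathbb R^n\to\mathbb R$ satisfies
$$
\mathbb EF(\xi)\le\mathbb EF(\nu'g). \tag{7}
$$
By independence it suffices to treat one coordinate, and we may take $\nu=1$. For $u\ge0$,
$$
\mathbb E(\pm\xi_i-u)_+\le\int_u^\infty2e^{-y^2}dy\le\sqrt\pi\,e^{-u^2},\qquad
\mathbb E(\nu'g_i-u)_+\ge\nu'\,\mathbb P\Big(g_i\ge\frac u{\nu'}+1\Big)\ge\frac{\nu'e^{-4}}{\sqrt{2\pi}}\,e^{-u^2}.
$$
The second bound exceeds the first. For centered variables, these comparisons characterize the convex order, which proves (7).

Take $\theta=2\eta/\nu'^2$, and put $u_w=\theta\nu'(\psi_{i,w})_{i\le n}$ and $Z_w=\langle g,u_w\rangle-\|u_w\|_2^2/2$. By (7), it suffices to show that $\mathbb E\exp\sup_w\{Z_w-Cn\Gamma(w)\}\le1$ for a large $C$.

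**Step 2: One level set.** For $J\supseteq S$ and an integer $m\ge1$, let $T_{J,m}=\{w\in\Theta:n\gamma(J,R_J(w))\le m\}$. If this set is non-empty, it equals $\Theta(J,R)$ for the $R$ that solves $n\gamma(J,R)=m$. By Lemma B.4 and (G2), it is a union of at most $e^{Cm}$ cells, on each of which $\mathbb E\sup\langle g,u_w\rangle\le Cm$. Applying (G4) to each cell and summing gives
$$
\mathbb E\exp\sup_{T_{J,m}}Z_w\le e^{C'm}.
$$

**Step 3: Summation.** Given $w$, take $J$ attaining $\Gamma(w)$ and $m=\lceil n\gamma(J,R_J(w))\rceil$. Then $w\in T_{J,m}$ and $m\le2n\gamma(J,R_J(w))$. Therefore
$$
\mathbb E\exp\sup_w\{Z_w-2(C'+1)n\Gamma(w)\}\le\sum_{J\supseteq S}d^{-2|J\setminus S|}\sum_{m\ge1}e^{-m}\le\frac{(1+d^{-2})^d}{e-1}\le1 .\qquad∎
$$

**Lemma B.6 (Empirical and population means).** *Let $\psi_w=\psi(f_w(X),X,Y)$, where $\psi$ is bounded and $A$-Lipschitz in its first argument. For $\eta>0$, with probability at least $1-e^{-t}$,*
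$$
(\mathbb E-\mathbb E_n)\psi_w\le\eta(\mathbb E+\mathbb E_n)\psi_w^2+C\Gamma_t(w)\quad\text{for all }w\in\Theta,
$$
*where $C$ also depends on $A$ and $\eta$.*

*Proof.* Take $\theta$ and $C$ from Lemma B.5 for independent random signs $\xi_i$. Let $U$ be the supremum over $w$ of $n(\mathbb E-\mathbb E_n)\psi_w-\eta n(\mathbb E+\mathbb E_n)\psi_w^2-2Cn\Gamma(w)$. Let $\psi_{i,w}$ and $\psi'_{i,w}$ denote the values on the sample and on an independent copy of it. Jensen's inequality, followed by random exchanges between the two samples, gives
$$
\mathbb Ee^{\theta U/2}\le\mathbb E\exp\Big[\frac\theta2\sup_w\Big\{\sum_i\xi_i(\psi'_{i,w}-\psi_{i,w})-\eta\sum_i(\psi_{i,w}'^2+\psi_{i,w}^2)-2Cn\Gamma(w)\Big\}\Big].
$$
Split the supremum into one term for each sample. The Cauchy–Schwarz inequality and Lemma B.5, applied conditionally on the samples, bound the right side by one. Markov's inequality finishes the proof. ∎

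Write $P(w)=\sum_{j\notin S}\rho_\lambda(\|W_{0,j}\|_2)$. Condition 3.3 implies that $\rho_\lambda$ is non-decreasing, is constant on $[\delta\lambda,\infty)$, and satisfies
$$
\tfrac12\lambda\min\{u,\delta\lambda\}\le\rho_\lambda(u)\le\delta\lambda^2. \tag{8}
$$

**Lemma B.7 (The penalty controls the complexity).** *If $\lambda\ge C_1\lambda_0$, then*
$$
\Gamma(w)\le r_n+2\max\{\delta^{-1}C_1^{-2},\,C_1^{-1}\}\,P(w).
$$

*Proof.* Let $J=S\cup\{j:\|W_{0,j}\|_2>\delta\lambda\}$, $k=|J\setminus S|$ and $R=R_J(w)$. By (8), $P(w)\ge(\delta\lambda^2k+\lambda R)/2$. It therefore suffices to show that $\Gamma(w)\le r_n+k\lambda_0^2+R\lambda_0$.

If $r_n=d^*\log n/n$, use $\gamma_1$, together with $p_J=d^*+kd_1$ and $d_1\log n/n\le r_n/s$. If $r_n=\sqrt{s/n}$, use $\gamma_2$, together with $\sqrt{(s+k)/n}\le r_n+kr_n/s$. ∎

### B.2 Proof of Theorem 3.1

Put $\mathcal L_n^*=\mathbb E_n\ell(f^*(X),Y)$ and $H(w)=\|a_w\|_n^2+\|\bar f_w-f^*\|^2$.

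**Step 1: Three events.** Each of (9)–(11) below holds with probability at least $1-e^{-t}$.

Apply Lemma B.5 conditionally on the covariates, with $\xi_i=\epsilon_i$, $\psi_i=a(\cdot,X_i)$ and $\eta=\mu/2$. Lemma A.1(a) then gives
$$
\mathcal L_n(w)-\mathcal L_n^*\ge\tfrac\mu2\|a_w\|_n^2-C\Gamma_t(w)\quad\text{for all }w\in\Theta. \tag{9}
$$
Apply Lemma B.6 with $\psi_w=(\bar f_w-f^*)^2$ and $\eta=1/(8B^2)$. Since $\psi_w^2\le4B^2\psi_w$,
$$
\|\bar f_w-f^*\|^2\le3\|\bar f_w-f^*\|_n^2+C\Gamma_t(w)\quad\text{for all }w\in\Theta. \tag{10}
$$
Finally, the sub-Gaussian tail bound gives $-\mathbb E_n\epsilon(f_{w^\circ}-f^*)\le C\|f_{w^\circ}-f^*\|_n\sqrt{t/n}$. By Lemma A.1(a),
$$
\mathcal L_n(w^\circ)-\mathcal L_n^*\le2\|f_{w^\circ}-f^*\|_n^2+Ct/n. \tag{11}
$$
None of these events involves $\lambda$. We work on their intersection.

**Step 2: Basic inequality.** By (9), (10) and Lemma A.1(b), there are constants $c_*,C_*>0$ such that
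$$
\mathcal L_n(w)-\mathcal L_n^*\ge c_*H(w)-C_*\Gamma_t(w).
$$
By Lemma B.7, we can choose $C_1\ge1$ so that $C_*\Gamma(w)\le C_*r_n+P(w)/2$.

Let $m$ be the number of $j\in S$ with $\|\hat W_{0,j}\|_2\le\delta\lambda$. For every other $j\in S$, the penalty at $\hat w$ takes its maximal value. Combining (3), (8) and (11), we obtain
$$
c_*H(\hat w)+\tfrac12P(\hat w)\le m\delta\lambda^2+C(r_n+\tau_n). \tag{12}
$$

**Step 3: Conclusion.** We have $m\le s$ and $r_n\le s\lambda^2$, so (12) proves (i). Taking expectations in Lemma A.1(a) gives $\mathcal E(f)\le\|f-f^*\|^2$, which proves (ii). Part (iii) follows from (8) and (12). ∎

### B.3 Proof of Theorem 3.2

Let $\psi_w$ be the loss of $f_w$ truncated to $[-M,M]$, minus the loss of $f_{w^\circ}$. Then $|\psi_w|\le2M^2$. Lemma B.6 applied to $-\psi_w^2$ with $\eta=1/(8M^4)$ gives $\mathbb E_n\psi_w^2\le3\mathbb E\psi_w^2+C\Gamma_t(w)$. A second application, to $\psi_w$ with $\eta=1/(8M^3)$, therefore gives
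$$
(\mathbb E-\mathbb E_n)\psi_w\le\frac{\mathbb E\psi_w^2}{2M^3}+C\Gamma_t(w)\quad\text{for all }w\in\Theta,
$$
with probability at least $1-2e^{-t}$.

At $\hat w$ the truncation is inactive, so $\mathbb E\psi_{\hat w}=\mathcal E_\Theta(\hat w)$ and $\mathbb E\psi_{\hat w}^2\le M^3\mathcal E_\Theta(\hat w)$. By (3) and (8), $\mathbb E_n\psi_{\hat w}+P(\hat w)\le s\delta\lambda^2+\zeta$. Hence
$$
\tfrac12\mathcal E_\Theta(\hat w)+P(\hat w)\le s\delta\lambda^2+\zeta+C\Gamma_t(\hat w).
$$
Lemma B.7 with $C_1$ large, followed by (8), completes the proof. ∎

### B.4 Proof of Theorem 3.3

**Step 1: Realizing shallow networks.** There is $c_0\in(0,1]$, depending only on $K,D,B$, with the following property. Suppose that $f=\alpha_0+\sum_{r=1}^{d_1}\alpha_r\sigma(u_r^\top x+\beta_r)$ satisfies
$$
\sum_{r\ge1}|\alpha_r|\,\|(u_r,\beta_r)\|_2\le c_0,\qquad|\alpha_0|\le c_0,\qquad|f(X)|\le c_0. \tag{13}
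$$
Then $|f(X)|\le B$, and $f(X)=f_w(X)$ for some $w\in\Theta$ that uses no additional inputs.

To see this, suppose first that (13) holds with one in place of $c_0$. By homogeneity, rescale each neuron so that its incoming and outgoing norms are equal. If $D>1$, pass the non-negative value $f+1$ through one neuron of each later layer and subtract one at the output. The parameter norm is then at most a constant $C_D$. For $\theta\le1$, multiplying each $W_l$ by $\theta$ and each $b_l$ by $\theta^{l+1}$ multiplies the output by $\theta^{D+1}$ and the norm by at most $\theta$. So $c_0=\min\{B,1,(K/C_D)^{D+1}\}$ works.

**Step 2: The cost of selection.** Let $X$ be uniform on $\{\pm1\}^d$. Since $d\ge4s$, Lemma 4.10 of Massart (2007) gives a set $\Omega\subset\{0,1\}^d$ of vectors with exactly $s$ ones, pairwise Hamming distances above $s/2$, and $\log|\Omega|\ge0.2\,s\log(d/s)$.

Put $b=c_0/4$ and define $\eta$ by $s\eta^2=\min\{b^2/4,\ s\log(d/s)/(40n)\}$. For $\omega\in\Omega$, let
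$$
f_\omega(x)=\sigma(\eta\omega^\top x+b)-\sigma(\eta\omega^\top x-b)-b .
$$
This is $\eta\omega^\top x$ truncated to $[-b,b]$, and it satisfies (13). Since $(|y|-b)_+\le y^2/(4b)$ and $\mathbb E(\omega^\top X)^4\le3s^2$,
$$
\|f_\omega-\eta\omega^\top x\|\le\frac{\sqrt3\,s\eta^2}{4b}\le\frac{\eta\sqrt s}4 .
$$
The functions $f_\omega$ and the zero function are therefore pairwise at distance at least $\eta\sqrt s/5$. The Kullback–Leibler divergence of each model from the zero model is at most $ns\eta^2/2\le\frac1{16}\log|\Omega|$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives the lower bound
$$
c\min\{1,\ s\log(d/s)/n\}. \tag{14}
$$

**Step 3: The cost of estimation.** We build a hypercube of orthogonal functions from ridge functions, an approach also taken by Klusowski and Barron (2017). Here each ridge function carries order $s$ free signs. Put
$$
m=\Big\lfloor\min\Big\{\frac{d_1}{q+1},\ \frac{\sqrt{n/s}}{q^2}\Big\}\Big\rfloor,\qquad T=\frac1{q^2}\min\Big\{\frac{sd_1}n,\sqrt{\frac sn}\Big\}.
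$$
If $m=0$, then $T\le2s/n$ and (14) already proves the theorem. Suppose $m\ge1$, so that $ms/n\ge T/4$.

Let $s'$ be the largest power of two not exceeding $s/2$, so $s'>s/4$. Let $H_1,\dots,H_{s'}\in\{\pm1\}^{s'}$ be the rows of a Hadamard matrix. Take $X=(U,Z,0)$, where $U$ is uniform on $\{0,1\}^{\lfloor s/2\rfloor}$ and $Z$ is independent of $U$ and uniform on these rows.

By the assumption on $q$, we can choose $m$ distinct sets $A_1,\dots,A_m$ of $q$ coordinates of $U$. Put $t_k=\sum_{j\in A_k}U_j$. The parities $(-1)^{t_k}$ are orthonormal. The function
$$
\Lambda(y)=-\tfrac12+\sigma(y+\tfrac12)+2\sum_{i=1}^q(-1)^i\sigma(y-i+\tfrac12)
$$
satisfies $\Lambda(i+y)=(-1)^iy$ for $i\in\{0,\dots,q\}$ and $|y|\le1/2$.

For $\omega\in\{\pm1\}^{m\times s'}$, put $\mathbf v_k=(2s')^{-1}\sum_l\omega_{kl}H_l$. Then $\|\mathbf v_k\|_2=1/2$ and $\mathbf v_k^\top H_l=\omega_{kl}/2$. With $\eta=(c_0/12)\sqrt{s/n}$, define
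$$
f_\omega(X)=2\eta\sum_{k=1}^m\Lambda(t_k+\mathbf v_k^\top Z)=\eta\sum_{k,l}\omega_{kl}\,(-1)^{t_k}\,\mathbf 1\{Z=H_l\}.
$$
This network has $m(q+1)\le d_1$ neurons and at most $s$ inputs. Each neuron has $\|(u_r,\beta_r)\|_2\le2q$, and the absolute output weights sum to at most $6qm\eta$. Since $12q^2m\eta\le c_0$, $|\alpha_0|=m\eta$ and $|f_\omega(X)|\le m\eta$, condition (13) holds.

By orthogonality, $\|f_\omega-f_{\omega'}\|^2$ equals $4\eta^2/s'$ times the Hamming distance. Neighboring models have Kullback–Leibler divergence $2n\eta^2/s'\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a lower bound of order $ms'\cdot\eta^2/s'=m\eta^2\ge cT$. Combining this with (14) proves the theorem. ∎

### B.5 Proof of Theorem 3.4

For $0\le v\le1$, let $w^{(v)}\in\Theta$ be obtained from $w$ by multiplying the columns $W_{0,j}$, $j\notin S$, by $1-v$. Define
$$
\mathcal R=\Big\{\frac{f_w-f_{w^{(v)}}}{v\,R_S(w)}:\ w\in\Theta,\ 0<R_S(w)\le1\Big\},
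$$
where $v$ ranges over $(0,1]$ if $\sigma$ is smooth, and $v=1$ if $\sigma$ is ReLU. This class is bounded by $L$.

**Lemma B.8 (Difference quotients).** *If $\kappa\le n$, then $G(\mathcal R)\le C\sqrt{(\kappa+\log d)/n}$.*

*Proof.* **Case 1: $\sigma$ is smooth.** Let $M=K\sqrt s+\sqrt{\log d}$. Let $\mathcal S_l$ be the class of functions $\pm\sigma'(z_{l,r})$, over all neurons $r$ and all $w\in\Theta(S,1)$. It is bounded by $C$. Since $\sigma'$ is regular, (6) applies with $\sigma'$ in place of $\sigma$. Lemma B.1 and the bounds on $\mathcal A_{l-1}$ in the proof of Lemma B.2 then give $G(\mathcal S_l)\le CM/\sqrt n$.

Let $\dot h_l$ be the derivative of $h_l$ when $z_1$ moves in a unit direction $\mathbf e$. With $\odot$ denoting the entrywise product,
$$
\dot h_1=\sigma'(z_1)\odot\mathbf e,\qquad\dot h_{l+1}=\sigma'(z_{l+1})\odot W_l\dot h_l .
$$
Let $\mathcal B_l$ be the class of functions $\mathbf e'^\top\dot h_l$, over all $\mathbf e$, all $\|\mathbf e'\|_2\le1$ and all $w\in\Theta(S,1)$. By the Cauchy–Schwarz inequality,
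$$
\mathcal B_1\subseteq\operatorname{conv}\mathcal S_1,\qquad\mathcal B_{l+1}\subseteq K\operatorname{conv}(\mathcal S_{l+1}\mathcal B_l).
$$
So $\mathcal B_D$ is bounded by $C$, and the product rule in (G2) gives $G(\mathcal B_D)\le CM/\sqrt n$.

Integrating the derivative of $y\mapsto f_{w^{(y)}}$ over $[0,v]$ shows that $\mathcal R\subseteq K\,\overline{\rm conv}\bigcup_{j\notin S}x_j\mathcal B_D$. Multiplication by $x_j$ is a contraction, so (G2) and (G3) give the claim.

**Case 2: ReLU with at most $n$ hidden neurons.** We prove the bound with $d^*\log n$ in place of $\kappa$. This covers $D\ge2$, where $d^*\le\kappa\le n$.

Let $R=R_S(w)$, let $z_l^0$ be the pre-activations of $w^{(1)}$, and let $V$ be $W_0$ with the columns in $S$ set to zero. Put $y_l=(z_l-z_l^0)/R$. By homogeneity,
$$
y_1=Vx/R,\qquad y_{l+1}=W_l\{\sigma(\mathbf c_l+y_l)-\sigma(\mathbf c_l)\},\qquad\mathbf c_l=z_l^0/R,
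$$
and the difference quotient is $y_{D+1}$. We have $\|y_l\|_2\le L$, so truncating each coordinate of $\mathbf c_l$ to $[-L,L]$ leaves the recursion unchanged. The output of the recursion is $L$-Lipschitz in $y_1$. For $\|y_1\|_2\le1$, it is also $C$-Lipschitz in $(\mathbf c_l,W_l)_{l=1}^D$ for the Euclidean norm.

Partition the parameters according to the nearest point of a $1/n$-net for $(W_1,\dots,W_D)$, and according to the signs in $\{-,0,+\}$ of
$$
z_{l,r}^0(x_i)-Rk/n
$$
for all hidden neurons $(l,r)$, all $i\le n$ and all integers $|k|\le\lceil Ln\rceil$.

We count the sign patterns layer by layer, following Bartlett, Maiorov and Meir (1998). Once the signs in earlier layers are fixed, including those for $k=0$, the quantities in layer $l$ are at most $Cn^3$ polynomials of degree at most $D$ in the $d^*+1$ variables $(w_S,R)$. Any $N$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDN)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). There are therefore at most $\exp(Cd^*\log n)$ cells.

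Within a cell, each truncated coordinate of $\mathbf c_l(x_i)$ varies by at most $1/n$. As there are at most $n$ hidden neurons, the whole vector varies by at most $n^{-1/2}$ in norm. The quotient at $x_i$ is thus within $C/\sqrt n$ of $F_i(Vx_i/R)$, for $L$-Lipschitz functions $F_i$ determined by one member of the cell. By Lemma B.3, each cell has $G\le C\sqrt{(d_1+\log d)/n}$. Now apply (G3).

**Case 3: ReLU with $D=1$ and any width.** Let $V_r$ be the $r$th row of $V$. The quotient equals
$$
\sum_{r:V_r\ne0}\frac{W_{1,r}\|V_r\|_1}{R}\cdot\frac{\sigma(z_{1,r}^0+V_rx)-\sigma(z_{1,r}^0)}{\|V_r\|_1}.
$$
By the Cauchy–Schwarz and Minkowski inequalities, the first factors have absolute sum at most $K$. Each second factor, and its negative, is a difference quotient of a one-neuron network of norm at most $K+1$. Such networks have $d^*=s+3$. Case 2 and (G1) give the claim. ∎

We now prove the theorem. By (7), (G3) and Lemma B.8, applied conditionally on the covariates, if $\kappa\le n$ then with probability at least $1-e^{-t}$,
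$$
\sup_{f\in\mathcal R}\mathbb E_n\epsilon f\le C\sqrt{(\kappa+\log d+t)/n}. \tag{15}
$$
We work on the events (9)–(11), and also on (15) for parts (ii) and (iii).

**Step 1: Small relevant columns cause a large error.** We use a random rounding in the style of Maurey's empirical method. Let $A=\{j\in S:\|\hat W_{0,j}\|_2\le\delta\lambda\}$, so that $|A|=m$. Multiply each column $j\in A$ by $1+\xi_j$, where the $\xi_j$ are independent random signs. Call the resulting truncated network $f_\xi$.

This function ignores the variables in $A_\xi=\{j\in A:\xi_j=-1\}$, so $\|f_\xi-f^*\|^2\ge\Delta|A_\xi|$. Moreover, for every $x$,
$$
\mathbb E_\xi|f_\xi(x)-\bar f_{\hat w}(x)|^2\le L^2\,\mathbb E_\xi\Big\|\sum_{j\in A}\xi_jx_j\hat W_{0,j}\Big\|_2^2\le L^2\delta^2\lambda^2m .
$$
Averaging over $\xi$ gives $\Delta m/2\le2\|\bar f_{\hat w}-f^*\|^2+2L^2\delta^2\lambda^2m$.

Take $C_2=\max\{8L^2\delta^2,\ 16\delta/c_*,\ B^2\}$. Then $\Delta m\le8H(\hat w)$, and hence $m\delta\lambda^2\le c_*H(\hat w)/2$. Substituting into (12) yields
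$$
H(\hat w)+P(\hat w)+m\Delta\le C(r_n+\tau_n). \tag{16}
$$
Together with (8), this proves (i).

**Step 2: Irrelevant columns vanish.** Since $\Delta\le B^2$, we have $\lambda\le1$. Hence (5) with $C_3\ge1$ implies $\kappa\le n$, and (15) applies. The right side of (16) is at most $C\lambda^2/C_3$. For $C_3$ large, (8) shows that no irrelevant column has norm $\delta\lambda$ or more, and
$$
m=0,\qquad R:=R_S(\hat w)\le\frac{C\lambda}{C_3}\le\min\Big\{1,\frac{\delta\lambda}2\Big\},\qquad\|a_{\hat w}\|_n\le\frac{C\lambda}{\sqrt{C_3}} .
$$

Suppose $R>0$. As in Dinh and Ho (2020), we compare $\hat w$ with a pruned network. Let $w'=\hat w^{(v)}$, with $v$ as in the definition of $\mathcal R$. Since $\rho'_\lambda\ge\lambda/2$ on $(0,\delta\lambda/2]$, passing from $\hat w$ to $w'$ lowers the penalty by at least $\lambda vR/2$.

We also have $|f_{\hat w}-f_{w'}|\le LvR$ and $\|a_{w'}\|_n\le\|a_{\hat w}\|_n+CR$. Convexity of $\ell(\cdot,Y)$, Lemma A.1(c) and (15) give
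$$
\begin{aligned}
\mathcal L_n(w')-\mathcal L_n(\hat w)&\le-\mathbb E_n\big[\partial_y\ell(f_{w'},Y)\,(f_{\hat w}-f_{w'})\big]\\
&\le k\,\mathbb E_n\epsilon(f_{\hat w}-f_{w'})+LvR\,\|a_{w'}\|_n\ \le\ \frac{C\lambda}{\sqrt{C_3}}\,vR .
\end{aligned}
$$
For $C_3$ large, it follows that $\mathcal Q_\lambda(w')<\mathcal Q_\lambda(\hat w)$. Taking $v=1$ contradicts global minimality. In the smooth case, letting $v\downarrow0$ contradicts local minimality. Thus $R=0$, which together with $m=0$ proves (ii).

**Step 3: Equality of the solution sets.** Both programs have solutions, by compactness. Let $\hat w$ be a global minimizer of $\mathcal Q_\lambda$, and let $w^{\mathcal O}$ be an oracle estimator. By Step 2, $\hat w\in\Theta_S$ and all its relevant columns have norm above $\delta\lambda$. Therefore
$$
\mathcal Q_\lambda(w^{\mathcal O})\le\mathcal L_n(w^{\mathcal O})+s\rho_\lambda(\delta\lambda)\le\mathcal L_n(\hat w)+s\rho_\lambda(\delta\lambda)=\mathcal Q_\lambda(\hat w)\le\mathcal Q_\lambda(w^{\mathcal O}).
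$$
Equality holds throughout. So $\hat w$ is an oracle estimator and $w^{\mathcal O}$ is a global minimizer of $\mathcal Q_\lambda$, which proves (iii). ∎
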